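# How Much Better Is Bayesian MAML than MAML, for Any Number of Tasks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta learning (MAML) and its Bayesian version (BaMAML) learn an initialization from a collection of tasks. The sharpest known comparison between them, in meta linear regression, needs the number of tasks to grow at least linearly with the dimension. It also compares only the part of the statistical error that is not caused by label noise. We remove both restrictions. With $T$ tasks, $N$ samples per task and $d/N\to\eta$, we compute the limiting statistical error of both methods for all hyperparameters, whether $T$ is fixed or grows at an arbitrary rate. For every $T>\max\{1,\eta\}$, the optimal dominating constants are exactly $1+\eta_T$ for MAML and $\max\{1,\eta_T\}$ for BaMAML, where $\eta_T=\eta(T-1)/(T-\eta)$. With noise, the two optimal errors are linked by a quadratic identity, and BaMAML attains the minimax constant. We also compare the meta-test risks under a common loss, and find a few-task regime in which BaMAML with the correct prior variance is arbitrarily worse than MAML.

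## 1 INTRODUCTION

Initialization-based meta learning uses past tasks to choose a starting point from which a new task can be fitted with little data. MAML (Finn et al., 2017) adapts this point by one gradient step. BaMAML (Grant et al., 2018; Yoon et al., 2018) treats it as a prior mean and adapts by computing a posterior.

Chen and Chen (2022) compared the two methods in the linear centroid model of Denevi et al. (2018). Suppose there are $T=\Omega(d)$ tasks with $N$ samples each, and $d/N\to\eta$. Their sharp comparison (Section 3.3 and Corollary 1 of that paper) concerns the constant $C_0$ that multiplies the task variance in the statistical error. After tuning,

$$
\inf C_0^{\rm ma}=1+\eta,\qquad 
\inf C_0^{\rm ba}\ \begin{cases}=1,&\eta\le1,\\ \le\eta,&\eta>1.\end{cases}\tag{1}
$$

Their argument replaces an average of random matrices over tasks by its expectation, which fails when there are few tasks. Moreover, (1) leaves out the label noise, whose contribution has the same order as the term being compared. This leads to the following question.

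> *By exactly how much does BaMAML improve on MAML when labels are noisy and the number of tasks is arbitrary?*

Let $R^2$ be the total variance of the task parameters and $\sigma^2$ the noise variance. Let $K_*^{\rm ma}$ and $K_*^{\rm ba}$ be the optimally tuned limits of $T$ times the squared error of the learned initialization. For every $T>\max\{1,\eta\}$ we prove

$$
K_*^{\rm ma}=R^2(1+\eta_T)+\sigma^2\nu_T=K_*^{\rm ba}+\frac{\eta_TR^4}{K_*^{\rm ba}},
\qquad \eta_T=\frac{\eta(T-1)}{T-\eta},\quad \nu_T=\frac{\eta T}{T-\eta},\tag{2}
$$

where $K_*^{\rm ba}$ is the larger solution. Taking $\sigma=0$ and $T\to\infty$ recovers (1) and turns its inequality into an equality. If $T<\eta$, there are fewer samples than dimensions and the centroid is not identifiable.

### 1.1 Related Works

**Theory of meta linear regression.** Bai et al. (2021) study ridge adaptation without noise and with $T=\widetilde\Omega(d)$. They obtain the constant $1+\eta$ with a train-validation split, and at most $\max\{1+5\eta/27,\,5/27+\eta\}$ without one. Bernacchia (2021) computes the loss of MAML with separate step sizes for meta-training and meta-testing. When the validation data determine the initialization, his formula is an expansion as $T\to\infty$. Chen, Lu and Chen (2022) and Huang et al. (2022) bound the risk of overparameterized meta learning. Cheng et al. (2021) and Jin et al. (2024) derive exact risks after adaptation, with enough tasks for the shared parameter to be estimated consistently.

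**Bayesian and multi-task estimators.** The optimality of generalized least squares (GLS) in a random-effects model is classical. Konobeev et al. (2021) develop it into fixed-design upper and lower bounds for meta learning. Yang et al. (2025) give precise asymptotics for pooled least squares with two tasks. Joint regularized multi-task estimators are analyzed by Ilbert et al. (2024), Alrashdi et al. (2026) and Kovačević et al. (2026), the last of whom also identify the Bayes-optimal tuning.

Pooled least squares and GLS appear below as boundary cases, and we do not regard their evaluation alone as new. To our knowledge, no earlier work determines the errors of the MAML and BaMAML objectives at fixed $T$ in this regime. In these objectives, the training split randomly transforms and reweights the validation problem.

**Techniques.** We use subordination for free sums (Biane, 1998), proved by the resolvent expansion of Haagerup (1997) and Lehner (2001). We also use the leave-one-out method of Silverstein and Bai (1995), and differentiation of resolvent limits as in Dobriban and Wager (2018).

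### 1.2 Our Contributions

**C1)** We give one formula for the limiting statistical error of MAML, multi-step MAML, implicit MAML and BaMAML. It includes label noise and holds for fixed or growing $T$. The task distribution only needs a finite variance (Theorem 1).

**C2)** We optimize this formula and prove (2). BaMAML attains the minimax constant, and it improves on MAML by a factor in $(1,2]$. Its dominating constant is strictly smaller even when both methods must use the same prescribed split (Theorems 2 and 3, Corollary 1).

**C3)** We compare the meta-test risks under the squared prediction loss, with an adaptation set of size proportional to $d$. If adaptation can be retuned at test time, BaMAML wins for every $T>\max\{1,\eta\}$ (Theorem 4). Without retuning, BaMAML with the correct prior variance wins above an explicit, dimension-free number of tasks, but can lose with few tasks (Theorem 5).

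## 2 PROBLEM DEFINITION AND SOLUTIONS

We first write the methods in a common form, and then solve them under the data model.

### 2.1 Problem Setup

Task $\tau\in\{1,\dots,T\}$ has a training set $(X_\tau^{\rm trn},y_\tau^{\rm trn})$ of size $N_1$ and a validation set $(X_\tau^{\rm val},y_\tau^{\rm val})$ of size $N_2=N-N_1$. The features lie in $\mathbb R^d$. Put

$$
Q_\tau=X_\tau^{{\rm trn}\top}X_\tau^{\rm trn}/N_1,\qquad Z_\tau=X_\tau^{\rm val}/\sqrt d .
$$

**Methods.** A method is specified by two functions $b$ and $f\ge0$ on $[0,\infty)$. It adapts an initialization $\theta_0$ by

$$
\hat\theta_\tau(\theta_0)=\theta_0+\frac1{N_1}b(Q_\tau)X_\tau^{{\rm trn}\top}\big(y_\tau^{\rm trn}-X_\tau^{\rm trn}\theta_0\big),\tag{3}
$$

and it learns the initialization as

$$
\hat\theta_0\in\arg\min_{\theta_0}\sum_{\tau=1}^T\big\|y_\tau^{\rm val}-X_\tau^{\rm val}\hat\theta_\tau(\theta_0)\big\|_{J_\tau}^2,
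\qquad J_\tau=\big(I+Z_\tau f(Q_\tau)Z_\tau^\top\big)^{-1}.\tag{4}
$$

| Method | $b(q)$ | $f(q)$ |
|---|---|---|
| MAML, step size $\alpha>0$ | $\alpha$ | $0$ |
| $k$-step MAML | $(1-(1-\alpha q)^k)/q$ | $0$ |
| Implicit MAML (Rajeswaran et al., 2019) | $1/(q+\gamma)$ | $0$ |
| BaMAML, $\gamma>0$ | $1/(q+\gamma)$ | $(d/N_1)/(q+\gamma)$ |

The last row is the BaMAML of Chen and Chen (2022). With prior $\mathcal N(\theta_0,I/(\gamma N_1))$ and a unit-variance Gaussian likelihood, (3) is the posterior mean and $J_\tau^{-1}$ is the predictive covariance. Hence (4) minimizes the negative log predictive density.

Write $a(q)=1-qb(q)$. We allow any continuous $b,f$ of polynomial growth for which $a$ has finitely many zeros. A method with $f=0$ is called a *point-estimate method*.

### 2.2 Meta Linear Regression

**Assumption 1 (Linear centroid model).** The labels of task $\tau$ are $y=\mathbf x^\top(\theta^*+u_\tau)+\epsilon$. The features are i.i.d. $\mathcal N(0,I_d)$. The $u_\tau$ are i.i.d. and centered, with $\mathbb E\|u_\tau\|^2=R^2$. The noise variables are i.i.d. and centered, with variance $\sigma^2$. These three families are independent.

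No isotropy or tail condition is imposed on $u_\tau$.

**Assumption 2 (Proportional regime).** As $d\to\infty$, the numbers $R,\sigma$ are fixed, $d/N\to\eta\in(0,\infty)$, and $N_1/N\to s\in(0,1)$. Either $T\ge2$ is fixed or $T\to\infty$ at any rate. With

$$
t=\lim 1/T,\qquad \eta_1=\eta/s,\qquad \eta_2=\eta/(1-s),
$$

the split is *admissible*, meaning that $t\eta_2<1$.

Admissibility says that the validation samples of all tasks together outnumber the dimensions. Admissible splits exist exactly when $t\eta<1$, and infima over $s$ range over them. To cover both cases for $T$, we write

$$
\nu_T=\frac{\eta}{1-t\eta},\qquad \eta_T=(1-t)\nu_T .
$$

Let $X$ denote all meta-training features. The *normalized statistical error* is

$$
K_d=T\,\mathbb E\big[\|\hat\theta_0-\theta^*\|^2\,\big|\,X\big].
$$

Define $c(q)=R^2a(q)^2+\sigma^2\eta_1qb(q)^2$, where $\eta_1$ is read as $d/N_1$ at finite $d$. With $A_\tau=a(Q_\tau)$, set

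$$
W_\tau=A_\tau Z_\tau^\top J_\tau Z_\tau A_\tau,\qquad
\Gamma_\tau=A_\tau Z_\tau^\top J_\tau\big(Z_\tau c(Q_\tau)Z_\tau^\top+\sigma^2I\big)J_\tau Z_\tau A_\tau .
$$

We write $\bar W,\bar\Gamma$ for their averages over tasks, and $\operatorname{tr}_d=d^{-1}\operatorname{tr}$.

**Proposition 1 (Empirical solution).** If $\bar W$ is invertible, then $\hat\theta_0$ is linear in the labels and is unbiased for $\theta^*$ given $X$. If also $\operatorname{Cov}(u_\tau)=R^2I/d$, then $K_d=\operatorname{tr}_d(\bar W^{-2}\bar\Gamma)$.

All proofs are in the appendix.

## 3 META-TEST RISK ANALYSIS

At test time, a new task supplies $N_a$ samples, where $d/N_a\to\zeta\in(0,\infty)$. We adapt $\hat\theta_0$ to these samples by (3). The meta-test risk is the expected squared prediction error on a fresh sample of that task, given $X$. In particular, both methods are scored by the same loss.

Let $\mu_r$ be the Marchenko–Pastur law of ratio $r$. It has an atom of mass $(1-1/r)_+$ at zero and a density on $[(1-\sqrt r)^2,(1+\sqrt r)^2]$. Its first two moments are $1$ and $1+r$. We write $\langle\cdot\rangle_r$ for integration over $q\sim\mu_r$, and omit the subscript when $r=\eta_1$.

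**Proposition 2 (Meta-test risk decomposition).** If $K_d\to K$ in probability, then the meta-test risk converges in probability to

$$
\mathcal R=\underbrace{\sigma^2+\big\langle R^2a^2+\sigma^2\zeta qb^2\big\rangle_\zeta}_{\text{optimal population risk}}
+\underbrace{t\,\langle a^2\rangle_\zeta\,K}_{\text{statistical error}},\tag{5}
$$

where $a,b$ describe the adaptation used at test time.

We treat the two terms in turn.

### 3.1 Optimal Population Risk Analysis

The first term is a single-task quantity. The ridge part of the next statement is standard (Dobriban and Wager, 2018).

**Proposition 3 (Tuned adaptation).** Let $B,\sigma>0$. Let $\rho^{\rm ma}(B)$ and $\rho^{\rm ba}(B)$ be the minima of $\langle Ba^2+\sigma^2\zeta qb^2\rangle_\zeta$ over the MAML and BaMAML adaptations. They are the unique positive solutions of

$$
\frac1{\rho^{\rm ma}}=\frac1B+\frac1{\zeta(\sigma^2+B)},\qquad
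\frac1{\rho^{\rm ba}}=\frac1B+\frac1{\zeta(\sigma^2+\rho^{\rm ba})}.\tag{6}
$$

The second minimum is attained at $\gamma=\sigma^2\zeta/B$. Both functions are continuous and increasing in $B$, and $\rho^{\rm ba}(B)<\rho^{\rm ma}(B)$.

### 3.2 Statistical Error Analysis

For fixed $T$, the matrix $\bar W$ does not concentrate around its mean. The error is nevertheless determined by two scalars. For $x,\kappa>0$, define the following functions of $q$:

$$
p=f+\frac{ta^2}{x},\qquad h=\frac p{p+\kappa},\qquad \ell=\frac{a^2}{x(p+\kappa)} .
$$

Consider the system

$$
\langle\ell\rangle=1,\qquad \frac1\kappa+\langle h\rangle=\frac1{\eta_2}.\tag{7}
$$

Its second equation implies $\Delta:=1/\eta_2-\langle h^2\rangle>0$. For a function $\psi$ and a number $\xi$, put

$$
\Lambda(\psi,\xi)=\frac1{x\kappa}\left[\langle\psi\ell(1-h)\rangle+\langle\ell(1-h)\rangle\,\frac{\xi+\langle\psi(1-h)^2\rangle}{\Delta}\right].
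$$

Since $a^2(1-h)=x\kappa\ell$, we have

$$
M:=\Lambda(a^2,0)=\langle\ell^2\rangle+\frac{\langle\ell(1-h)\rangle^2}{\Delta}.\tag{8}
$$

**Theorem 1 (Exact statistical error).** Under Assumptions 1 and 2, system (7) has a unique positive solution, and $tM<1$ at this solution. Moreover, $K_d\to K=R^2C_0+\sigma^2C_1$ in probability, where

$$
C_0=\frac{(1-t)M}{1-tM},\qquad C_1=\frac{(1-t)\,\Lambda(\eta_1qb^2,1)}{1-tM}.\tag{9}
$$

If $c=\sigma^2f$, this reduces to $K=\sigma^2(1-t)/x$.

Suppose in addition that the entries of $\sqrt d\,u_\tau$ are independent, and that these entries and the noise have uniformly bounded fourth moments. Then $T\|\hat\theta_0-\theta^*\|^2\to K$ in probability as well.

For $t=0$, the constant $C_0$ is the limit of the dominating constant $\tilde C_0$ of Chen and Chen (2022). Thus their constant is valid as soon as $T\to\infty$, however slowly.

### 3.3 Optimal Constants in the Statistical Error

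From now on, Assumptions 1 and 2 hold and $R>0$. As in (1), hyperparameters are optimized after taking the limit in $d$.

**Theorem 2 (Optimal statistical error of MAML).** Every point-estimate method satisfies

$$
C_0\ge1+\frac{(1-t)\eta_2}{1-t\eta_2},\qquad C_1\ge\nu_T .\tag{10}
$$

For each $s$, MAML attains the first bound as $\alpha\to0$. Furthermore,

$$
\inf_{\alpha,s}C_0^{\rm ma}=1+\eta_T,\qquad 
K_*^{\rm ma}:=\inf_{\alpha,s}K^{\rm ma}=R^2(1+\eta_T)+\sigma^2\nu_T .
$$

Consequently, neither additional gradient steps nor ridge adaptation can improve on $K_*^{\rm ma}$.

For $\sigma>0$, we call BaMAML *calibrated* if $\gamma=\sigma^2\eta_1/R^2$. This choice matches the ratio of prior variance to noise variance with that of the data.

**Theorem 3 (Optimal statistical error of BaMAML).** We have

$$
\inf_{\gamma,s}C_0^{\rm ba}=\max\{1,\eta_T\},\qquad
K_*^{\rm ba}:=\inf_{\gamma,s}K^{\rm ba}=\frac{K_*^{\rm ma}+\sqrt{(K_*^{\rm ma})^2-4\eta_TR^4}}2 .\tag{11}
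$$

For $\sigma>0$, calibrated BaMAML attains $K_*^{\rm ba}$ as $s\to0$. If also $u_\tau\sim\mathcal N(0,R^2I/d)$ and the noise is Gaussian, then

$$
T\inf_{\tilde\theta}\ \sup_{\theta^*\in\mathbb R^d}\mathbb E\big[\|\tilde\theta-\theta^*\|^2\,\big|\,X\big]\longrightarrow K_*^{\rm ba}
$$

in probability, where the infimum is over all estimators.

**Corollary 1 (Comparison of the statistical errors).**

1. The optimal errors satisfy
$$
1<\frac{K_*^{\rm ma}}{K_*^{\rm ba}}=1+\frac{\eta_TR^4}{(K_*^{\rm ba})^2}\le1+\min\{\eta_T,\eta_T^{-1}\}\le2 .
$$
The ratio equals $2$ exactly when $\sigma=0$ and $\eta=1$.
2. At every admissible split $s$, $\ \inf_\gamma C_0^{\rm ba}<\inf_\alpha C_0^{\rm ma}$. The same holds with any family of point-estimate methods on the right.

The correction for finite $T$ can be large. For $\eta=2$ and $T=3$, the dominating constants of MAML and BaMAML are $5$ and $4$, whereas their many-task values are $3$ and $2$.

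### 3.4 Comparison of the Meta-Test Risks

Suppose first that each method may retune its adaptation hyperparameter at test time, as in Bernacchia (2021).

**Theorem 4 (Retuned adaptation).** Let $\sigma>0$. For every $\zeta$, the optimal limiting meta-test risks satisfy

$$
\inf\mathcal R^{\rm ba}=\sigma^2+\rho^{\rm ba}\big(R^2+tK_*^{\rm ba}\big)
\;<\;\sigma^2+\rho^{\rm ma}\big(R^2+tK_*^{\rm ma}\big)=\inf\mathcal R^{\rm ma}.
$$

Now suppose that testing must reproduce training. That is, the split is prescribed, $N_a=N_1$, and each method uses the same hyperparameter in both stages.

**Theorem 5 (Matched adaptation).** Let $\sigma>0$, and evaluate $\rho^{\rm ma},\rho^{\rm ba}$ at $B=R^2$ and $\zeta=\eta_1$.

1. Calibrated BaMAML satisfies $\mathcal R^{\rm ba}<\inf_\alpha\mathcal R^{\rm ma}$ whenever $T\to\infty$ or
$$
T>\max\left\{2\eta_2,\ \ \frac{2R^4}{(\rho^{\rm ba})^2},\ \ \frac{2R^2+4\eta_2(\sigma^2+\rho^{\rm ba})}{\rho^{\rm ma}-\rho^{\rm ba}}\right\}.
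$$
2. Fix $T\ge2$ and an admissible split with $1<\eta_1<T/(T-1)$. As $\sigma\to0$, the risk $\mathcal R^{\rm ba}$ of calibrated BaMAML tends to infinity, while $\mathcal R^{\rm ma}$ stays bounded for each fixed $\alpha$.

Part 2 applies for every $T\ge2$, for example with $s=1/2$ and $1/2<\eta<T/(2T-2)$. The intuition is that at low noise, the posterior mean retains the initialization only on the null space of the training features. In this regime, the $T$ null spaces together do not span $\mathbb R^d$.

## 4 CONCLUSIONS

We have determined the high-dimensional statistical errors of MAML and BaMAML in the linear centroid model, with label noise and with any number $T>\max\{1,\eta\}$ of tasks. After tuning, BaMAML attains the minimax constant, and identity (2) gives its exact advantage over MAML. The advantage extends to the meta-test risk when adaptation is retuned, or when the number of tasks exceeds a dimension-free threshold.

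The results are limits in $d$ for isotropic Gaussian features, and we do not give convergence rates. We also leave open whether BaMAML with a tuned, uncalibrated $\gamma$ always beats MAML under matched adaptation below the threshold of Theorem 5.

## References

- A. M. Alrashdi, O. Dhifallah and H. Sifaou (2026). Asymptotic behavior of multi-task learning: implicit regularization and double descent effects. arXiv:2603.05060.
- Y. Bai, M. Chen, P. Zhou, T. Zhao, J. Lee, S. Kakade, H. Wang and C. Xiong (2021). How important is the train-validation split in meta-learning? *ICML*.
- Z. Bai and J. W. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
- A. Bernacchia (2021). Meta-learning with negative learning rates. *ICLR*.
- P. Biane (1998). Processes with free increments. *Math. Z.* 227.
- L. Chen and T. Chen (2022). Is Bayesian model-agnostic meta learning better than model-agnostic meta learning, provably? *AISTATS*. arXiv:2203.03059.
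- L. Chen, S. Lu and T. Chen (2022). Understanding benign overfitting in gradient-based meta learning. *NeurIPS*.
- G. Cheng, K. Chadha and J. Duchi (2021). Federated asymptotics: a model to compare federated learning algorithms. arXiv:2108.07313.
- B. Collins and P. Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264.
- G. Denevi, C. Ciliberto, D. Stamos and M. Pontil (2018). Learning to learn around a common mean. *NeurIPS*.
- E. Dobriban and S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46.
- C. Finn, P. Abbeel and S. Levine (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.
- E. Grant, C. Finn, S. Levine, T. Darrell and T. Griffiths (2018). Recasting gradient-based meta-learning as hierarchical Bayes. *ICLR*.
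- U. Haagerup (1997). On Voiculescu's R- and S-transforms for free non-commuting random variables. *Fields Inst. Commun.* 12.
- Y. Huang, Y. Liang and L. Huang (2022). Provable generalization of overparameterized meta-learning trained with SGD. arXiv:2206.09136.
- R. Ilbert et al. (2024). Analysing multi-task regression via random matrix theory with application to time series forecasting. *NeurIPS*.
- Y. Jin, K. Balasubramanian and D. Paul (2024). Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720.
- M. Konobeev, I. Kuzborskij and C. Szepesvári (2021). A distribution-dependent analysis of meta-learning. *ICML*.
- F. Kovačević, E. Cyffers, S. Sarao Mannelli and M. Mondelli (2026). High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578.
- F. Lehner (2001). On the computation of spectra in free probability. *J. Funct. Anal.* 183.
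- A. Rajeswaran, C. Finn, S. Kakade and S. Levine (2019). Meta-learning with implicit gradients. *NeurIPS*.
- J. W. Silverstein and Z. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.
- D. Voiculescu (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.
- F. Yang, H. R. Zhang, S. Wu, C. Ré and W. J. Su (2025). Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR* 26.
- J. Yoon, T. Kim, O. Dia, S. Kim, Y. Bengio and S. Ahn (2018). Bayesian model-agnostic meta-learning. *NeurIPS*.

# Supplementary Material

Appendix A derives the closed-form solution and the risk decomposition. Appendix B contains the supporting lemmas, and Appendix C proves the main results. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

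## A Formulations and closed-form solutions

**Proof of Proposition 1.** Put

$$
v_\tau=\theta^*+u_\tau-\hat\theta_\tau(\theta^*)=A_\tau u_\tau-b(Q_\tau)X_\tau^{{\rm trn}\top}\epsilon_\tau^{\rm trn}/N_1 .
$$

The residual in (4) equals $X_\tau^{\rm val}\big(v_\tau-A_\tau(\theta_0-\theta^*)\big)+\epsilon_\tau^{\rm val}$. The normal equations are linear in the labels and give

$$
\hat\theta_0-\theta^*=\bar W^{-1}\frac1T\sum_\tau A_\tau Z_\tau^\top J_\tau\big(Z_\tau v_\tau+\epsilon_\tau^{\rm val}/\sqrt d\big).\tag{12}
$$

Given $X$, the summands are independent and centered. In the isotropic case $\operatorname{Cov}(v_\tau\mid X)=c(Q_\tau)/d$, so the $\tau$-th summand has covariance $\Gamma_\tau/d$. Taking the trace proves the formula. ∎

**Proof of Proposition 2.** Let $Q$ be the sample covariance of the adaptation set. By orthogonal invariance, $\mathbb E\,a(Q)^2$ is a multiple of $I$. Given $X$, the new task parameter has mean squared distance $R^2+K_d/T$ from $\hat\theta_0$. The risk is therefore

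$$
\sigma^2+(R^2+K_d/T)\,\mathbb E\operatorname{tr}_da(Q)^2+\sigma^2\frac d{N_a}\,\mathbb E\operatorname{tr}_d\big(Qb(Q)^2\big).
$$

Fact F1 below gives the limit (5). ∎

**The unsplit case.** We will also use (4) with $N_1=0$, no adaptation, and a constant $f\ge0$. In this case we set $a=1$, $b=0$, $c=R^2$, $\eta_2=\eta$ and $Q_\tau=0$. The term $\eta_1qb^2$ is read as zero, and $\langle\cdot\rangle$ is evaluation at $q=0$. Proposition 1, Theorem 1 and their proofs apply without change.

## B Supporting Lemmas

We use two standard facts.

**F1** (Bai and Silverstein, 2010). Let $Y$ be an $n\times d$ standard Gaussian matrix with $d/n\to r\in(0,\infty)$. The spectral distribution of $Y^\top Y/n$ converges to $\mu_r$. Its largest eigenvalue converges to $(1+\sqrt r)^2$ and has bounded moments of every order. If $r<1$, its smallest eigenvalue converges to $(1-\sqrt r)^2$.

**F2** (Voiculescu, 1991; Collins and Śniady, 2006). Finitely many independent matrices of the form in F1 are asymptotically free. That is, normalized traces of polynomials in them converge to those of free elements in a von Neumann algebra with a faithful tracial state $\varphi$.

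Let $Q'=Z^\top Z$ and $F=f(Q)$, omitting the task index. Then $Z^\top J=(I+Q'F)^{-1}Z^\top$, and

$$
(I+Q'F)^{-1}=I-Q'F^{1/2}\big(I+F^{1/2}Q'F^{1/2}\big)^{-1}F^{1/2}.
$$

Hence $W$ and $\Gamma$ are built from $Q$ and $Q'$ by sums, products and continuous functions of positive semidefinite matrices. By F1, F2 and polynomial approximation, any fixed number of pairs $(W_\tau,\Gamma_\tau)$ converge jointly to free copies $(w_\tau,g_\tau)$ of a pair $(w,g)$ of bounded positive elements.

The law of $(W_\tau,\Gamma_\tau)$ is invariant under orthogonal conjugation. Since $\|J_\tau\|\le1$, both $\|W_\tau\|$ and $\|\Gamma_\tau\|$ have bounded moments of every order.

**Lemma 1 (Invertibility).** There is $\delta>0$ such that $\bar W\succeq\delta I$ w.h.p. Also, $\varphi(1_{w>0})>t$.

**Proof.** By Assumption 2, we can choose $\beta<\min\{1,1/\eta_2\}$ and an integer $T_0$ such that $\beta T_0>1$ and eventually $T_0\le T$. Choose $\varepsilon>0$ with $\beta+2\varepsilon<\min\{1,1/\eta_2\}$, and put $k=\lceil\beta d\rceil$.

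The zeros of $a$ have $\mu_{\eta_1}$-measure zero, because they are finite in number and $a(0)=1$. By F1, there is $\delta_1>0$ such that the following hold w.h.p. for a given task:

- $J\succeq\delta_1I$;
- $\|Av\|\ge\delta_1\|v\|$ on an $A$-invariant subspace of dimension at least $(1-\varepsilon)d$;
- $\|Zv\|\ge\delta_1\|v\|$ on a subspace of dimension at least $(\beta+2\varepsilon)d$.

The vectors of the first subspace that $A$ maps into the second form a subspace of dimension at least $k$. Hence the $k$-th largest eigenvalue of $W$ is at least $\delta_1^5$ w.h.p. In particular, $\varphi(1_{w>0})\ge\beta>t$.

By orthogonal invariance, we may take the top $k$ eigenvectors of $W_\tau$ to span the row space of a $k\times d$ standard Gaussian matrix $Y_\tau$, independently over $\tau$. The projection onto this space dominates $Y_\tau^\top Y_\tau/\|Y_\tau\|^2$. Stack $Y_1,\dots,Y_{T_0}$ into a matrix $Y$. Then w.h.p.

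$$
\sum_{\tau\le T_0}W_\tau\succeq\delta_1^5\,\frac{Y^\top Y}{\|Y\|^2}\succeq\delta_2I
$$

for some $\delta_2>0$, by F1 and $kT_0/d\to\beta T_0>1$.

Finally, form $\lfloor T/T_0\rfloor$ disjoint groups of $T_0$ tasks. By Markov's inequality, w.h.p. at least half of the groups satisfy this bound. On that event $\bar W\succeq\delta_2I/(4T_0)$. ∎

**Lemma 2 (Reduction to one task).** There is a unique $x>0$ such that $H=(tw+x)^{-1}$ satisfies $\varphi(wH)=1$. For this $x$,

$$
\operatorname{tr}_d(\bar W^{-2}\bar\Gamma)\longrightarrow\frac{(1-t)\,\varphi(gH^2)}{x\,\varphi(wH^2)} .\tag{13}
$$

**Proof.** The function $x\mapsto\varphi(w(tw+x)^{-1})$ is continuous and decreases strictly to zero. Its limit at $0$ is $\varphi(1_{w>0})/t>1$, or $+\infty$ if $t=0$. This gives existence and uniqueness.

*Case $T\to\infty$.* By invariance, $\mathbb EW_1=w_dI$ and $\mathbb E\Gamma_1=g_dI$ for scalars $w_d,g_d$. Uniform integrability gives $w_d\to\varphi(w)$ and $g_d\to\varphi(g)$. By independence,

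$$
\mathbb E\operatorname{tr}_d(\bar W-w_dI)^2\le\mathbb E\|W_1\|^2/T\to0,
$$

and likewise for $\bar\Gamma$. The map $\lambda\mapsto\lambda^{-2}$ is bounded and Lipschitz away from zero. Lemma 1 and the Cauchy–Schwarz inequality therefore give the limit $\varphi(g)/\varphi(w)^2$. This is (13), since here $x=\varphi(w)$ and $H=1/x$.

*Case of fixed $T$.* Let $S=\sum_\tau w_\tau$. By Lemma 1 and faithfulness of $\varphi$, we have $S\ge T\delta$. By polynomial approximation and symmetry among tasks, the left side of (13) converges to $T^2\varphi(g_1S^{-2})$.

For $\omega>0$, put $G(\omega)=\varphi((w+\omega)^{-1})$ and

$$
z(\omega)=T\omega-\frac{T-1}{G(\omega)}=\frac{1-T\varphi\big(w(w+\omega)^{-1}\big)}{G(\omega)} .
$$

Then $z$ vanishes at $\omega_0=Tx$ and is positive on $(\omega_0,\infty)$. We claim that for every $v$ in the von Neumann algebra generated by $w_1$ and $g_1$,

$$
\varphi\big(v(S+z(\omega))^{-1}\big)=\varphi\big(v(w_1+\omega)^{-1}\big).\tag{14}
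$$

First take $\omega$ large. The elements $e_\tau=(w_\tau+\omega)^{-1}/G-1$ are centered and have norm less than $1/T$. By the definition of $z$,

$$
S+z=G^{-1}\Big(1-\sum_\tau(1+e_\tau)^{-1}e_\tau\Big).
$$

Let $D$ be the sum of all words $e_{\tau_1}\cdots e_{\tau_n}$ in which adjacent indices differ, including the empty word. This series converges in norm. Let $D_\tau$ be the sum of the words that begin with $e_\tau$. Then $D_\tau=e_\tau(D-D_\tau)$, so $D_\tau=(1+e_\tau)^{-1}e_\tau D$. Together with $D=1+\sum_\tau D_\tau$, this gives $(S+z)^{-1}=GD$.

Consider a word containing an index other than $1$. By traciality, an initial or final $e_1$ can be absorbed into $v$. Split the resulting element into a scalar and a centered part. Both terms are then alternating products of centered free elements, so they have trace zero. Thus only the empty word and the word $e_1$ contribute to $\varphi(vD)$. This proves (14) for large $\omega$.

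Since $S\ge T\delta$, both sides of (14) are real analytic on an open interval containing $[\omega_0,\infty)$. So (14) holds on that interval.

Taking $v=1$ and $\omega=\omega_0$ gives

$$
T\varphi(w_1S^{-2})=\varphi(S^{-1})=G(\omega_0)=\frac{1-t}{Tx}.
$$

Differentiating (14) at $\omega_0$, with $v=g_1$ and with $v=w_1$, gives

$$
z'(\omega_0)\varphi(g_1S^{-2})=t^2\varphi(gH^2),\qquad z'(\omega_0)\varphi(w_1S^{-2})=t^2\varphi(wH^2)>0 .
$$

Dividing these two identities and using the previous display proves (13). ∎

**Lemma 3 (Traces for one task).** Fix $x>0$, and let $\kappa$ be the unique positive solution of the second equation in (7). Put $\Phi=(I+Zp(Q)Z^\top)^{-1}$. For continuous $\psi\ge0$ and $\xi\ge0$,

$$
x^{-1}\operatorname{tr}_d\big(A^2Z^\top\Phi Z\big)\to\langle\ell\rangle,\qquad
x^{-2}\operatorname{tr}_d\Big(A^2Z^\top\Phi\big(Z\psi(Q)Z^\top+\xi I\big)\Phi Z\Big)\to\Lambda(\psi,\xi).
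$$

**Proof.** We first treat $\Phi=(rI+Zp(Q)Z^\top)^{-1}$ for any $r\ge1$ and any continuous $p\ge0$. Condition on $Q$ and work in its eigenbasis, so that $p(Q)=\operatorname{diag}(p_i)$. The columns $\mathbf z_i$ of $Z$ are independent $\mathcal N(0,I_{N_2}/d)$ vectors.

Let $\Phi_i$ be the resolvent with column $i$ removed. Put $\chi_i=\mathbf z_i^\top\Phi_i\mathbf z_i$ and $\kappa_d=d/\operatorname{tr}\Phi$. Given $\Phi_i$, the variable $\chi_i$ has mean $d^{-1}\operatorname{tr}\Phi_i$ and variance at most $2N_2/d^2$. Also $|\operatorname{tr}\Phi_i-\operatorname{tr}\Phi|\le1$. The map $\chi\mapsto\chi/(1+p_i\chi)$ is $1$-Lipschitz on $[0,\infty)$, so the Sherman–Morrison formula gives

$$
\mathbf z_i^\top\Phi\mathbf z_i=\frac{\chi_i}{1+p_i\chi_i}=\frac1{p_i+\kappa_d}+O_{L^1}(d^{-1/2}),
$$

uniformly in $i$. Taking the trace of $\Phi(rI+Zp(Q)Z^\top)=I_{N_2}$ yields

$$
\frac r{\kappa_d}+\frac1d\sum_i\frac{p_i}{p_i+\kappa_d}=\frac1{\eta_2}+o_P(1).
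$$

The left side is decreasing in $\kappa_d$, and its pointwise limit is strictly decreasing. So $\kappa_d$ converges to the unique root $\kappa$ of $r/\kappa+\langle p/(p+\kappa)\rangle=1/\eta_2$. Consequently,

$$
\operatorname{tr}_d(A^2Z^\top\Phi Z)\to\big\langle a^2/(p+\kappa)\big\rangle .\tag{15}
$$

For $r=1$, this is the first claim.

Next apply (15) with $(r,p)$ replaced by $(1+\varepsilon\xi,\,p+\varepsilon\psi)$. The second $\varepsilon$-derivative of the left side is $O_P(1)$, uniformly on $[0,1]$. The right side is smooth in $\varepsilon$ by the implicit function theorem. Comparing difference quotients therefore shows that the derivatives at $\varepsilon=0$ converge.

Differentiating the equation for $\kappa$ gives

$$
\kappa'\Big(\frac1\kappa+\langle h(1-h)\rangle\Big)=\xi+\langle\psi(1-h)^2\rangle ,
$$

and the factor in parentheses equals $\Delta$. The derivative of the right side of (15) is $-\langle a^2(\psi+\kappa')/(p+\kappa)^2\rangle$. Since $a^2/(p+\kappa)^2=x\ell(1-h)/\kappa$, this equals $-x^2\Lambda(\psi,\xi)$. The derivative of the left side is minus the trace in the second claim. ∎

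## C Optimal population risk and statistical error analysis

### C.1 Optimal population risk

**Proof of Proposition 3.** For MAML, the objective is $B(1-2\alpha+(1+\zeta)\alpha^2)+\sigma^2\zeta\alpha^2$. Its minimum is $B-B^2/(B+\zeta(\sigma^2+B))$, which gives the first equation in (6).

For each $q$, the expression $B(1-qb)^2+\sigma^2\zeta qb^2$ is minimized by $b=1/(q+\gamma)$ with $\gamma=\sigma^2\zeta/B$, and its minimum is $Ba(q)$. Thus $\rho^{\rm ba}=B\bar a$, where $\bar a=\langle\gamma/(q+\gamma)\rangle_\zeta$. The Marchenko–Pastur equation for the Stieltjes transform at $-\gamma$ reads

$$
\gamma(1-\bar a)=\bar a\big(1-\zeta(1-\bar a)\big).
$$

Substituting $\bar a=\rho^{\rm ba}/B$ gives the second equation in (6).

That equation can be written as $1=\rho/B+\rho/(\zeta(\sigma^2+\rho))$. The right side increases in $\rho$ and decreases in $B$, which gives uniqueness, continuity and monotonicity. These properties are immediate for $\rho^{\rm ma}$. Finally, $\rho^{\rm ba}<B$, so (6) implies $\rho^{\rm ba}<\rho^{\rm ma}$. ∎

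### C.2 Exact statistical error

**Proof of Theorem 1.** For $x>0$, let $H_d=(tW+xI)^{-1}$, and let $\Phi$ be as in Lemma 3. Direct multiplication gives

$$
(tW+xI)AZ^\top=AZ^\top J\big(tZA^2Z^\top+xJ^{-1}\big)=xAZ^\top J\Phi^{-1}.
$$

Hence $H_dAZ^\top J=x^{-1}AZ^\top\Phi$.

Each of $\Gamma$, $W^2$ and $W$ has the form $AZ^\top J(Z\psi(Q)Z^\top+\xi I)JZA$, with $(\psi,\xi)$ equal to $(c,\sigma^2)$, $(a^2,0)$ and $(f,1)$, respectively. Lemma 3 therefore gives

$$
\varphi(wH)=\langle\ell\rangle,\quad \varphi(gH^2)=\Lambda(c,\sigma^2),\quad \varphi(w^2H^2)=M,\quad \varphi(wH^2)=\Lambda(f,1).
$$

By the first identity and Lemma 2, system (7) has a unique positive solution. At this solution,

$$
0<x\varphi(wH^2)=\varphi(wH)-t\varphi(w^2H^2)=1-tM .
$$

For isotropic $u_\tau$, Proposition 1 and (13) now give $K=(1-t)\Lambda(c,\sigma^2)/(1-tM)$. This is (9), because $\Lambda$ is linear in $(\psi,\xi)$. If $c=\sigma^2f$, then $\varphi(gH^2)=\sigma^2\varphi(wH^2)$, and so $K=\sigma^2(1-t)/x$.

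Now let $\Omega=\operatorname{Cov}(u_\tau)$ be arbitrary, with trace $R^2$. In (12), the noise contribution is unchanged. The contribution of the $u_\tau$ to $K_d$ is $\operatorname{tr}(\Omega U)$, where

$$
U=\frac1T\sum_\tau W_\tau\bar W^{-2}W_\tau .
$$

The matrix $U$ is orthogonally invariant, and $\|U\|=O_P(1)$ by Lemma 1 and the moment bounds. For an independent Haar orthogonal matrix $O$ and a unit vector $v$, the variable $v^\top OUO^\top v$ has conditional mean $\operatorname{tr}_dU$ and conditional variance at most $2\|U\|^2/d$. Diagonalizing $\Omega$ and applying Minkowski's inequality gives

$$
\operatorname{tr}(\Omega U)=R^2\operatorname{tr}_dU+O_P(d^{-1/2}).
$$

So the limit is the same as in the isotropic case.

For the last assertion, use (12) to write $\sqrt T(\hat\theta_0-\theta^*)=Lv$, where $v$ lists the entries of all $\sqrt d\,u_\tau$ and all noise variables. Then $LL^\top=d^{-1}\bar W^{-1}\bar\Gamma\bar W^{-1}$, with $\bar\Gamma$ evaluated at $R=\sigma=1$. The entries of $v$ are independent and centered, with bounded fourth moments. Hence

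$$
\operatorname{Var}\big(\|Lv\|^2\mid X\big)=O\big(\|LL^\top\|_F^2\big)=O_P(1/d),
$$

and Chebyshev's inequality completes the proof. ∎

### C.3 Optimal constants

We need two consequences of Theorem 1.

**Lemma 4 (Bounds and continuity).** Suppose $0<a\le1$ and $f\le\bar f$ on the support of $\mu_{\eta_1}$. Then the solution of (7) satisfies

$$
\eta_2\le\kappa\le\frac{\eta_2(1+\langle f\rangle)}{1-t\eta_2},\qquad \frac{\langle a^2\rangle-t}{\bar f+\kappa}\le x\le\frac1\kappa .\tag{16}
$$

Consider a sequence of such systems with common $t$ and $\bar f$. Suppose that $\eta_2$ converges to a positive admissible value and that $(a,f)$ converges in law to a constant $(1,f_0)$. Then $(x,\kappa)$ converges to the solution of the system with $a=1$ and $f=f_0$.

**Proof.** The bounds on $\kappa$ follow from (7) and $0\le h\le t\ell+f/\kappa$. The bounds on $x$ follow from $\langle\ell\rangle=1$ and

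$$
\frac{a^2}{t+x(\bar f+\kappa)}\le\ell\le\frac1{x\kappa}.
$$

Along the sequence, (16) eventually confines $(x,\kappa)$ to a compact subset of $(0,\infty)^2$. Every limit point solves the limiting system. That system has a unique solution by the unsplit case of Theorem 1. ∎

**Lemma 5 (GLS benchmark).** Let $\sigma>0$ and $R\ge0$, and let $K_{\rm gls}$ be the larger root of

$$
(K-R^2)(K-\eta_TR^2)=\sigma^2\nu_TK .\tag{17}
$$

The unsplit method with $f=R^2/\sigma^2$ has limiting error $K_{\rm gls}$, and every method has $K\ge K_{\rm gls}$. In the Gaussian model, $T$ times the minimax error converges to $K_{\rm gls}$.

**Proof.** For this unsplit method, $c=\sigma^2f$ and $\ell=1$, so $x(f+\kappa)=1-t$. Theorem 1 gives $K=\sigma^2(1-t)/x=R^2+\sigma^2\kappa$. Also $h=t+xf=t+(1-t)R^2/K$. The second equation in (7) becomes

$$
\frac{\sigma^2}{K-R^2}=\frac1{\nu_T}\Big(1-\frac{\eta_TR^2}K\Big).
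$$

This is (17), and it shows that $K>R^2\max\{1,\eta_T\}$. The product of the two roots is $\eta_TR^4$, so $K$ is the larger one.

For the lower bound we may assume that $u_\tau$ is isotropic, since the limits depend on its law only through $R^2$. Given $X$, the labels of task $\tau$ then have covariance $\sigma^2I+R^2X_\tau X_\tau^\top/d$, where $X_\tau$ contains all $N$ feature vectors of the task. The unsplit method above is therefore GLS. By Proposition 1, Lemma 1 and the Gauss–Markov theorem, w.h.p. its $K_d$ is at most that of any given method. Passing to the limit gives $K\ge K_{\rm gls}$.

In the Gaussian model, let $\mathcal I$ be the Fisher information for $\theta^*$ given $X$. It is invertible w.h.p., and GLS has constant risk $\operatorname{tr}\mathcal I^{-1}$. The Bayes risk under the prior $\mathcal N(0,nI)$ is $\operatorname{tr}(\mathcal I+I/n)^{-1}$, which tends to the same value as $n\to\infty$. Hence GLS is minimax. ∎

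**Proof of Theorem 2.** If $f=0$, then $h=t\ell$. Put $m=\langle\ell^2\rangle$ and $n=1/\eta_2-t>0$. By Jensen's inequality, $m\ge1$. Here $\Delta=1/\eta_2-t^2m$, and (8) gives

$$
\Delta M=mn+(1-tm),\qquad \Delta(1-tM)=n(1-tm).
$$

In particular $tm<1$, and

$$
C_0=\frac{(1-t)m}{1-tm}+\frac{1-t}n\ \ge\ 1+\frac{1-t}n .
$$

This is the first bound in (10). The constant $C_1$ does not depend on $R$ or $\sigma$, so Lemma 5 with $R=0$ gives $C_1\ge\nu_T$. Since $1/n>\nu_T$, we obtain $C_0\ge1+\eta_T$ and $K\ge R^2(1+\eta_T)+\sigma^2\nu_T$.

For MAML with $s$ fixed and $\alpha\to0$, we have $a\to1$ and $b\to0$ uniformly on the support of $\mu_{\eta_1}$. By Lemma 4, $x\kappa\to1-t$ and $\ell\to1$ uniformly. Then (9) gives $C_0\to1+(1-t)/n$ and $C_1\to1/n$. Finally, $1/n\to\nu_T$ as $s\to0$. ∎

**Proof of Theorem 3.** Let $\sigma>0$. Calibrated BaMAML has

$$
a=\frac\gamma{q+\gamma},\qquad c=R^2a=\sigma^2f,\qquad K=\frac{\sigma^2(1-t)}x .\tag{18}
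$$

As $s\to0$, we have $\eta_2\to\eta$, and the mass of $\mu_{\eta_1}$ at zero tends to one. Thus $(a,f)$ converges in law to $(1,R^2/\sigma^2)$, while $f\le R^2/\sigma^2$ throughout. By Lemma 4, $K\to K_{\rm gls}$.

Lemma 5 supplies the matching lower bound and the minimax statement. Expanding (17) gives $K^2-K_*^{\rm ma}K+\eta_TR^4=0$, which proves the formula for $K_*^{\rm ba}$ when $\sigma>0$.

As $\sigma\to0$, we have $K_{\rm gls}\to R^2\max\{1,\eta_T\}$. For fixed $(\gamma,s)$, letting $\sigma\to0$ in $R^2C_0+\sigma^2C_1\ge K_{\rm gls}$ gives $C_0\ge\max\{1,\eta_T\}$. Conversely, $R^2\inf C_0^{\rm ba}\le\inf K^{\rm ba}=K_{\rm gls}$ for every $\sigma>0$. This proves the formula for $\inf C_0^{\rm ba}$, and with it the case $\sigma=0$ of (11). ∎

**Proof of Corollary 1.** Part 1 follows from the quadratic equation and from $K_*^{\rm ba}\ge R^2\max\{1,\eta_T\}$. Equality in this bound holds exactly when $\sigma=0$, and $\eta_T=1$ exactly when $\eta=1$.

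For part 2, fix $s$ and let $\gamma\to\infty$. Uniformly on the support of $\mu_{\eta_1}$,

$$
a=1+O(\gamma^{-1}),\qquad f=\eta_1/\gamma+O(\gamma^{-2}).
$$

By Lemma 4, $x$ and $\kappa$ converge to positive limits. So $\ell$ has oscillation $O(\gamma^{-1})$ and mean $1$. The function

$$
h=t\ell+(1-t\ell)\frac f{f+\kappa}
$$

also has oscillation $O(\gamma^{-1})$, and its mean is $\bar h=t+(1-t)\eta_1/(\gamma\kappa)+O(\gamma^{-2})$. The variances of $\ell$ and $h$ and their covariance are $O(\gamma^{-2})$. Hence (8) gives

$$
M=\Psi(\bar h)+O(\gamma^{-2}),\qquad \Psi(v)=1+\frac{(1-v)^2}{1/\eta_2-v^2}.
$$

Admissibility implies

$$
\Psi'(t)=-\frac{2(1-t)(1/\eta_2-t)}{(1/\eta_2-t^2)^2}<0 .
$$

Therefore $M<\Psi(t)$ for all large $\gamma$. The constant $C_0$ is strictly increasing in $M$, and $M=\Psi(t)$ gives exactly the first bound in (10). So BaMAML lies strictly below that bound. ∎

### C.4 Comparison of the meta-test risks

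**Proof of Theorem 4.** By (5), $\mathcal R=\sigma^2+\langle Ba^2+\sigma^2\zeta qb^2\rangle_\zeta$ with $B=R^2+tK$. Minimize first over the test-time hyperparameter, using Proposition 3. Then minimize over the meta-training hyperparameters, using Theorems 2 and 3 and the continuity and monotonicity of $\rho^{\rm ma}$ and $\rho^{\rm ba}$. The strict inequality follows from $K_*^{\rm ba}<K_*^{\rm ma}$ and $\rho^{\rm ba}(B)<\rho^{\rm ma}(B)$. ∎

**Proof of Theorem 5.** For calibrated BaMAML, (5), (18) and Proposition 3 give

$$
\mathcal R^{\rm ba}=\sigma^2+\rho^{\rm ba}+t\langle a^2\rangle K,\qquad R^2\langle a\rangle=\sigma^2\langle f\rangle=\rho^{\rm ba}.
$$

*Part 1.* The first two conditions on $T$ give $t\eta_2\le1/2$ and $t\le\langle a\rangle^2/2\le\langle a^2\rangle/2$. Applying (16) with $\bar f=R^2/\sigma^2$ yields

$$
\langle a^2\rangle K\le\frac{\langle a^2\rangle(R^2+\sigma^2\kappa)}{\langle a^2\rangle-t}\le2R^2+4\eta_2(\sigma^2+\rho^{\rm ba}).
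$$

The third condition then gives $\mathcal R^{\rm ba}<\sigma^2+\rho^{\rm ma}$. By (5), $\mathcal R^{\rm ma}\ge\sigma^2+\rho^{\rm ma}$ for every $\alpha$.

*Part 2.* The atom of $\mu_{\eta_1}$ at zero has mass $\pi_0=1-1/\eta_1\in(0,t)$. On this atom we use $\ell\le1/t$. Off the atom, $q\ge q_-:=(\sqrt{\eta_1}-1)^2>0$, and (18) gives

$$
\ell\le\frac{a^2}{xf}=\frac{aK}{(1-t)R^2}\le\frac{\gamma K}{q_-(1-t)R^2}.
$$

Since $\langle\ell\rangle=1$ and $\gamma=\sigma^2\eta_1/R^2$, it follows that

$$
K\ge\frac{(1-\pi_0/t)(1-t)\,q_-R^4}{\eta_1\sigma^2}.
$$

Also $\langle a^2\rangle\ge\pi_0$, so $\mathcal R^{\rm ba}\ge t\pi_0K\to\infty$ as $\sigma\to0$. For fixed $\alpha$, (5) and (9) show that $\mathcal R^{\rm ma}$ is an affine function of $\sigma^2$ with finite coefficients, so it stays bounded. ∎
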